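\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\st}{\mathrm{st}}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\DCVaR}{\mathrm{DCVaR}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\begin{document}

\title{Mean-DCVaR Portfolio Optimization with a finite number of trades}
\author{Claude}
\date{Autonomous unpublished manuscript}
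\maketitle

\begin{abstract}
Under continuous trading, a constraint on the Deviation Conditional Value-at-Risk (DCVaR) does not bound the expected return unless terminal wealth is also restricted. With only $N$ trades it does, and the efficient frontier is a half-line. We ask how its slope depends on $N$, and we find an exact asymptotic equivalent in the multidimensional Black--Scholes model.

Let $\nu$ be the market Sharpe ratio over the horizon and $\kappa$ the confidence level. With trades at stopping times, the slope is equivalent to $\frac{1-\kappa}{\kappa}\exp(\nu\sqrt{3N}+\frac{7}{20}\nu^2-\frac{\chi}{2})$, where $\chi$ is an explicit market constant. With equally spaced dates its logarithm is only asymptotic to $\nu\sqrt{N/\ln N}$, and we again obtain the exact equivalent. We deduce the number of trades needed for a CVaR arbitrage, and the largest expected wealth that $N$ trades can produce if wealth must stay nonnegative.
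\end{abstract}

\section*{Introduction}

A risk limit should restrain a portfolio manager however actively the portfolio is traded. A variance limit does so. By the bound of L.P. Hansen and R. Jagannathan in 1991~\cite{HJ}, the excess return per unit of standard deviation in a Black--Scholes market never exceeds $(e^{\nu^2}-1)^{1/2}$, where $\nu$ is the Sharpe ratio over the horizon. Limits based on the Conditional Value-at-Risk (CVaR) behave differently. In one period, R.T. Rockafellar, S. Uryasev and M. Zabarankin showed in 2006~\cite{RUZ} that deviation measures, among them the Deviation-CVaR (DCVaR), lead to a linear efficient frontier with finite slope. M. Herdegen and N. Khan in 2022~\cite{HK} characterized the one-period markets that admit a CVaR arbitrage, and left the dynamic case for future work. At the other extreme, J. Armstrong and D. Brigo in 2020~\cite{AB} showed that continuous trading in the Black--Scholes model creates such an arbitrage at every confidence level.

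Continuous-time studies therefore confine terminal wealth to an interval $[0,B]$. This was done for CVaR by J. Li and M. Xu in 2013~\cite{LX} and by J. Gao, K. Zhou, D. Li and X. Cao in 2017~\cite{Gao}, and for DCVaR by J. Lelong, V. Maume-Deschamps and W. Thevenot in 2025~\cite{LMT}. The latter authors observe a frontier whose slope settles at one, and they point out that their strategy depends on being adjusted continuously. In discrete time, M. Strub, D. Li, X. Cui and J. Gao in 2019~\cite{Strub} solved the mean-CVaR problem by dynamic programming with piecewise linear utilities. In 2026, Lelong et al.~\cite{LMT2} computed mean-DCVaR policies numerically for $4$, $12$ and $52$ dates, and found that performance improves with the number of dates.

This paper takes the problem of~\cite{LMT} and replaces the bounds on wealth by a bound $N$ on the number of trades. \emph{How much expected return does one unit of DCVaR then buy?} The works above describe a fixed $N$ or the continuous limit. To our knowledge, not even the order of growth in $N$ was known. We determine the answer up to a factor $1+o(1)$, both for trades at stopping times and for trades at fixed dates, and the two answers have different exponential orders.

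This contrasts with the usual picture of infrequent trading. For a smooth utility, L.C.G. Rogers in 2001~\cite{Rogers} found that the rebalancing frequency has a small effect. For quadratic hedging errors, the hitting times of M. Fukasawa in 2011~\cite{Fukasawa} improve on a regular grid by a constant factor. Our result on the largest expected wealth is closer in spirit to that of P. Guasoni and E. Mayerhofer in 2019~\cite{GM}, where proportional costs limit the return of a solvent risk-neutral investor. Two of our tools come from earlier work: the piecewise linear recursion of~\cite{Strub}, and the reduction of repeated rebalancing to a single stopping problem, used by A.J. Morton and S.R. Pliska in 1995~\cite{MP}.

Section~\ref{sec:settings} describes the market and the two classes of strategies. Section~\ref{sec:resolution} reduces the problem to approximating a constant by trading gains. Section~\ref{sec:asymptotics} contains the main results, and Section~\ref{sec:numerics} evaluates them in the market of~\cite{LMT}. The longer proofs are collected in the Appendix.

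\section{Problem settings}\label{sec:settings}

Let $W$ be an $n$-dimensional Brownian motion on $[0,T]$, with completed filtration $(\cF_t)$. The interest rate $r$ is constant, and the \emph{discounted} prices of the risky assets follow
\[
dS^i_t=S^i_t\,(b_i\,dt+\sigma_i\cdot dW_t),\qquad S_0^i>0,\qquad i=1,\dots,n .
\]
The vector $b$ of excess returns is constant and nonzero. The matrix $\sigma$, with rows $\sigma_i^\top$, is constant and invertible. We set
\[
\theta=\sigma^{-1}b,\qquad \vartheta=|\theta|,\qquad \nu=\vartheta\sqrt T,\qquad
\chi=\frac{T}{\vartheta^2}\sum_{i=1}^n\big((\sigma\sigma^\top)^{-1}b\big)_i\,b_i^2 .
\]
With one asset, $\chi=bT$. For a unit vector $u\in\R^n$ we also define
\[
\gamma(u)=\sum_{i=1}^n(\sigma^{-\top}u)_i\,(\sigma_i\cdot u)^2,\qquad u_*=\theta/\vartheta,\qquad \gamma_*=\gamma(u_*).
\]
Since $\sigma_i\cdot\theta=b_i$, we have $\chi=\gamma_*\vartheta T$. We write $\widetilde\PP$ for the martingale measure, and $\Phi$, $\varphi$ for the standard normal distribution function and density.

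A \emph{strategy with $N$ trades} consists of stopping times $0=\tau_0\le\dots\le\tau_N\le T$ and of $\cF_{\tau_{k-1}}$-measurable holdings $\beta_k\in\R^n$, $k=1,\dots,N$. The final liquidation is not counted as a trade. The discounted gain and the terminal wealth are
\[
X_t=\sum_{k=1}^N\beta_k\cdot(S_{\tau_k\wedge t}-S_{\tau_{k-1}\wedge t}),\qquad V_T=e^{rT}(w_0+X_T),
\]
where $w_0>0$. Let $\cX_N^{\st}$ be the set of all integrable $X_T$ of this form, and $\cX_N^{\fix}$ the subset obtained with $\tau_k=kT/N$. Both sets are stable under multiplication by real numbers.

On events of $\cF_{\tau_{k-1}}$ where $\beta_k$ and $X_{\tau_{k-1}}$ are bounded, $X$ is a $\widetilde\PP$-martingale on $[\tau_{k-1},\tau_k]$. Backward induction and monotone convergence give, for any constant $c$,
\begin{equation}\label{eq:nonneg}
c+X_T\ge0\quad\Longrightarrow\quad c+X_t\ge0\ \text{ for all }t,\quad\text{and}\quad \E_{\widetilde\PP}[c+X_T]=c .
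\end{equation}

Fix $\kappa\in(0,1)$ and put $q=\kappa/(1-\kappa)$. By the formula of Rockafellar and Uryasev~\cite{RU},
\begin{equation}\label{eq:RU}
\DCVaR_\kappa(-X):=\E[X]+\CVaR_\kappa(-X)=\min_{\alpha\in\R}\E\big[q(\alpha-X)^++(\alpha-X)^-\big].
\end{equation}
For $K>0$ and $\bullet\in\{\st,\fix\}$, our problem is
\begin{equation}\tag{$P_N$}\label{pb}
\sup\big\{\E[V_T]\ :\ X_T\in\cX_N^\bullet,\ \ \DCVaR_\kappa(-V_T)\le K\big\}.
\end{equation}
The DCVaR is positively homogeneous and unchanged by adding a constant. Hence the value of~\eqref{pb} is $e^{rT}w_0+s_N^\bullet K$, where
\[
s_N^\bullet=\sup\big\{\E[X]\ :\ X\in\cX_N^\bullet,\ \ \DCVaR_\kappa(-X)\le1\big\}
\]
is the slope of the efficient frontier.

\section{Resolution}\label{sec:resolution}

\subsection{Approximation of a constant by trading gains}

For $s\ge1$, define
\[
\Lambda_N^\bullet(s)=\inf_{X\in\cX_N^\bullet}\E\big[(1+qs)(1-X)^++(s-1)(1-X)^-\big].
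\]

\begin{proposition}\label{prop:reduction}
For $s\ge1$, we have $s_N^\bullet\le s$ if and only if $\Lambda_N^\bullet(s)\ge1$.
\end{proposition}

\begin{proof}
By homogeneity, $s_N^\bullet\le s$ means that $\E[X]\le s\,\DCVaR_\kappa(-X)$ on $\cX_N^\bullet$. Use~\eqref{eq:RU} and write $X=\alpha-(\alpha-X)^++(\alpha-X)^-$. The condition becomes
\[
\alpha\le\E\big[(1+qs)(\alpha-X)^++(s-1)(\alpha-X)^-\big]\qquad\text{for all }\alpha\in\R,\ X\in\cX_N^\bullet .
\]
This always holds for $\alpha\le0$, and every $\alpha>0$ can be scaled to $1$.
\end{proof}

\subsection{Trades at stopping times}

Consider all processes $G_t=1+X_t$ that come from a strategy with $N$ trades and stay nonnegative. Set
\[
M_N^+=\sup\E[G_T],\qquad M_N^-=\inf\E[G_T].
\]

\begin{proposition}\label{prop:st}
We have $\Lambda_N^{\st}(s)=(1+qs)M_N^-$. Consequently, $s_N^{\st}>1$ if and only if $M_N^-<1-\kappa$, and in that case
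\[
s_N^{\st}=\frac1q\Big(\frac1{M_N^-}-1\Big).
\]
\end{proposition}

\begin{proof}
Stopping $1-X_t$ at its first zero requires no additional trade. It produces a nonnegative process whose terminal value is at most $(1-X_T)^+$. This gives the first claim. The rest follows from Proposition~\ref{prop:reduction} and $1+q=(1-\kappa)^{-1}$.
\end{proof}

\subsection{Trades at fixed dates}

For $h>0$, let $R=(S_h^i/S_0^i-1)_{i\le n}$ be the vector of one-period returns, and set
\begin{equation}\label{eq:delta}
\delta_h(k)=\sup_{\pi\in\R^n}\E\big[\pi\cdot R-k(\pi\cdot R-1)^+\big],\qquad k\ge1 .
\end{equation}
This function takes values in $[0,1]$ and is convex in $k$. The next statement adapts the method of~\cite{Strub}.

\begin{proposition}\label{prop:fix}
Let $h=T/N$ and $s\ge1$. Define $A_0^+=1+qs$, $A_0^-=s-1$ and
\begin{equation}\label{eq:rec}
A_{j+1}^\pm=A_j^\pm\Big(1-\delta_h\big(1+A_j^\mp/A_j^\pm\big)\Big),
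\end{equation}
with the convention that a zero weight stays zero. Then $\Lambda_N^{\fix}(s)=A_N^+$.
\end{proposition}

\begin{proof}
Let $f_j(y)=A_j^+y^++A_j^-y^-$. We can write
\[
f_j(y)=A_j^+y+(A_j^++A_j^-)y^-=-A_j^-y+(A_j^++A_j^-)y^+ .
\]
The first form gives $\inf_\pi\E f_j(1-\pi\cdot R)=A_{j+1}^+$, and the second gives $\inf_\pi\E f_j(-1+\pi\cdot R)=A_{j+1}^-$. By homogeneity, $\inf_\pi\E f_j(y-\pi\cdot R)=f_{j+1}(y)$ for all $y$.

The $f_j$ are nonnegative and each return is independent of the past, so successive conditioning gives $\Lambda_N^{\fix}(s)\ge f_N(1)$. Nearly optimal positions, chosen proportional to $|1-X_t|$ at each date, give the reverse inequality.
\end{proof}

\section{Asymptotic behavior when $N$ is large}\label{sec:asymptotics}

\subsection{The frontier with stopping times}

\begin{theorem}\label{th:st}
For every $N$ we have $0<M_N^-\le M_N^+<\infty$, so that $s_N^{\fix}\le s_N^{\st}<\infty$. As $N\to\infty$,
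\begin{equation}\label{eq:M}
M_N^\pm=\exp\Big(\pm\nu\sqrt{3N}-\frac7{20}\nu^2+\frac\chi2+O\Big(\frac{\ln N}{\sqrt N}\Big)\Big),
\end{equation}
and therefore
\[
s_N^{\st}=\frac{1-\kappa}{\kappa}\exp\Big(\nu\sqrt{3N}+\frac7{20}\nu^2-\frac\chi2+O\Big(\frac{\ln N}{\sqrt N}\Big)\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:st}. It relaxes the time budget by a Lagrange multiplier and bounds each holding period with a polynomial test function. A matching strategy is then built by updating the multiplier after every trade.

That strategy is a doubling scheme. Suppose that time $t$ and about $m$ trades remain. The investor takes a position along $(\sigma\sigma^\top)^{-1}b$ that is very large relative to the gap between wealth and a fixed target. If the target is reached, trading stops. If the gap grows to about $\sqrt{3t/m}$ times the volatility of the position, the position is scaled up again.

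\begin{rem}[On the constants]
The following heuristic is not used in the proof. Neglect the skewness of prices, which is the source of $\chi$. Under $\widetilde\PP$ weighted by $G$, the ratio of $G$ to its volatility is a three-dimensional Bessel process~\cite[Chapter~VI]{RY}. Started near $0$, it reaches a level $\rho$ after a time of mean $\rho^2/3$ and variance $2\rho^4/45$. So $N$ such passages, fitted adaptively into $[0,T]$, cover a distance $\sqrt{3NT}$, with fluctuations of variance $3T/10$. Averaging the Girsanov density gives the exponent $\pm\nu\sqrt{3N}-\frac12\nu^2+\frac3{20}\nu^2$.
\end{rem}

\subsection{The frontier with fixed dates}

\begin{theorem}\label{th:fix}
As $N\to\infty$,
\[
s_N^{\fix}\sim C_\kappa\exp\bigg(2N\,\Phi\Big(-\sqrt{\ln\tfrac{2N}{\pi\nu^2}}\Big)-\frac\chi2\bigg),
\qquad
C_\kappa=\frac1q\exp\bigg(\int_0^{\ln q}\ln\Big(\frac{2}{1+e^{-w}}\Big)\frac{dw}{w}\bigg).
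\]
In particular, $\ln s_N^{\fix}\sim\nu\sqrt{N/\ln N}$.
\end{theorem}

The proof is in Appendix~\ref{app:fix}. Between two fixed dates wealth may overshoot its target, and this limits the size of the positions. The two weights in~\eqref{eq:rec} then become asymptotically equal, and $C_\kappa$ records the transient before they do.

\begin{rem}[Other grids]
No deterministic grid improves the leading order. For steps $h_1,\dots,h_N$, the proof of Proposition~\ref{prop:fix} with equal weights gives
\[
\Lambda(s)\ge\min(1,q)\,(s-1)\prod_j\big(1-\delta_{h_j}(2)\big).
\]
The quantity $-\ln(1-\delta_h(2))$ is at most $-\ln M_1^-$. By Lemma~\ref{lem:delta}, it is equivalent to $\vartheta\sqrt{h/\ln(1/h)}$ as $h\to0$. It is thus $O(\sqrt h)$ on $(0,T]$.

Fix $p\in(0,1)$. By the Cauchy--Schwarz inequality, the steps with $h_j\le N^{-p}$ contribute at most $(1+o(1))\nu\sqrt{N/(p\ln N)}$ to the sum of these quantities. There are at most $TN^p$ other steps, and they contribute $O(N^{p/2})$. Letting $p\uparrow1$, the logarithm of the slope is at most $(1+o(1))\nu\sqrt{N/\ln N}$, uniformly over grids.
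\end{rem}

\subsection{Number of trades needed for a CVaR arbitrage}

Let $N^\bullet(\kappa)$ be the least $N$ for which some $X\in\cX_N^\bullet$ satisfies $\CVaR_\kappa(-X)<0$. Such a gain has positive mean, and scaling it up only lowers the CVaR.

\begin{corollary}
Let $L=-\ln(1-\kappa)$. As $\kappa\to1$,
\[
N^{\st}(\kappa)=\frac1{3\nu^2}\Big(L-\frac7{20}\nu^2+\frac\chi2+o(1)\Big)^2,
\qquad
N^{\fix}(\kappa)\sim\frac{2}{\nu^2}\,L^2\ln L .
\]
\end{corollary}

\begin{proof}
Such an $X$ exists exactly when $s_N^\bullet>1$, that is, when $\Lambda_N^\bullet(1)<1$. By Propositions~\ref{prop:st} and~\ref{prop:fix}, this reads $y_N>L$, with $y_N=-\ln M_N^-$ or $y_N=-N\ln(1-\delta_{T/N}(1))$ respectively. Both sequences are finite, so $N^\bullet(\kappa)\to\infty$. The first is given by~\eqref{eq:M}. The second is equivalent to $\nu\sqrt{N/\ln N}$ by Lemma~\ref{lem:delta}. We conclude from $y_{N-1}\le L<y_N$ at $N=N^\bullet(\kappa)$.
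\end{proof}

\subsection{Restoring the constraint $V_T\ge0$}

Let $R_N(K)$ be the value of~\eqref{pb} with stopping times and the additional constraint $V_T\ge0$. This is the problem of~\cite{LMT} in which only the cap $B$ is replaced by the number of trades. The next result shows where a frontier of slope one must end.

\begin{corollary}
There is a constant $C$, independent of $N$ and $K$, such that
\[
\min\big(K,\ e^{rT}w_0M_N^+\big)\le R_N(K)\le\min\big(K+Cw_0,\ e^{rT}w_0M_N^+\big).
\]
Thus $R_N(K)$ stays within a bounded distance of $K$ until
\[
K=(1+o(1))\,w_0\exp\Big(rT+\nu\sqrt{3N}-\frac7{20}\nu^2+\frac\chi2\Big),
\]
and it is constant afterwards.
\end{corollary}

\begin{proof}
If $V_T\ge0$, then $\DCVaR_\kappa(-V_T)\le\E[V_T]$. Mixing cash with a nearly optimal strategy for $M_N^+$ therefore gives the lower bound. The bound $R_N(K)\le e^{rT}w_0M_N^+$ follows from~\eqref{eq:nonneg}.

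Let $Z=e^{-rT}d\widetilde\PP/d\PP$, and let $z_\kappa$ be its $\kappa$-quantile. The event $\{Z>z_\kappa\}$ has probability $1-\kappa$, so
\[
\E[V_T]-K\le-\CVaR_\kappa(-V_T)\le\E[V_T\mid Z>z_\kappa]\le\frac{\E[ZV_T]}{(1-\kappa)z_\kappa}=\frac{w_0}{(1-\kappa)z_\kappa}.\qedhere
\]
\end{proof}

There is no such growth with fixed dates. The support of $R$ is $[-1,\infty)^n$, so nonnegativity forbids both borrowing and short sales. Hence $\E[V_T]\le w_0\exp(rT+T\max_ib_i^+)$ for every $N$.

\section{Numerical illustration}\label{sec:numerics}

For the four-asset market of~\cite[Section~4]{LMT}, with $T=1$ and $\kappa=0.99$, the constants are $\nu\approx2.16$, $\chi\approx0.128$ and $C_\kappa\approx0.037$. The excess return per unit of standard deviation is below $10.4$ at any trading frequency. The equivalents in Theorems~\ref{th:st} and~\ref{th:fix} have the following orders of magnitude.
\begin{center}
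\begin{tabular}{lcc}
\hline
 & $N=52$ & $N=252$\\
\hline
Fixed dates & $10^2$ & $10^5$\\
Stopping times & $10^{10}$ & $10^{24}$\\
\hline
\end{tabular}
\end{center}
These are evaluations of asymptotic formulas, not certified values of the slopes. In particular, convergence in Theorem~\ref{th:fix} should be expected to be slow, since its proof neglects negative powers of $\ln N$.

\section{Summary and limitations}

Limiting the number of trades makes the mean-DCVaR problem finite without any bound on wealth. The protection is weak, because the return allowed per unit of DCVaR grows faster than any power of $N$. The timing of trades also matters: stopping times multiply the logarithm of the slope by a factor equivalent to $\sqrt{3\ln N}$.

Our analysis assumes constant coefficients, continuous prices and unlimited positions. The strategies it produces show what a DCVaR limit fails to exclude, and are not meant to be implemented. We have not treated $N$ trades with both bounds $0\le V_T\le B$ in force.

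\appendix

\section{Proof of Theorem~\ref{th:st}}\label{app:st}

By Propositions~\ref{prop:reduction} and~\ref{prop:st}, only the statements on $M_N^\pm$ need a proof. We treat both at once by fixing a sign $\eps\in\{+1,-1\}$ and maximizing $\eps\,\E[G_T]$. All constants, including those in $O(\cdot)$, depend only on $b$, $\sigma$ and $T$. Set
\[
a=\eps\vartheta,\qquad g=\eps\gamma_*=\gamma(\eps u_*),\qquad \eta=\frac7{20}\vartheta^2-\frac12\gamma_*\vartheta,
\]
so that $\eta T=\frac7{20}\nu^2-\frac\chi2$.

\subsection{Dynamics between two trades}

While $\beta\ne0$ is held, the vector $v=\sum_i\beta^iS^i\sigma_i$ does not vanish, and
\[
dG=v\cdot(dW+\theta\,dt),\qquad dv=\mathcal A(v)(dW+\theta\,dt),\qquad \mathcal A(v)=\sum_i(\sigma^{-\top}v)_i\,\sigma_i\sigma_i^\top .
\]
Define
\[
H=|v|,\qquad u=v/H,\qquad x=G/H,\qquad \Delta=|u-\eps u_*|^2 .
\]
Since $\mathcal A$ is linear, $dH=H\mathcal A(u)u\cdot dW+O(H)\,dt$, and $u$ has bounded drift and diffusion coefficients. Moreover $u\cdot\mathcal A(u)u=\gamma(u)$ and $\theta\cdot u=a(1-\Delta/2)$.

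We write $\cL Y$ for the drift of an It\^o process $Y$. Let $p$ be $C^1$ and piecewise $C^2$. The first derivatives of $Hp(G/H)$ in $G$ and $H$ are $p'$ and $p-xp'$. The second-order term in It\^o's formula is $\frac12Hp''\,|u-x\mathcal A(u)u|^2$. Hence
\begin{equation}\label{eq:ito}
\frac{\cL(Hp(x))}{H}=\frac12\big(1-2\gamma(u)x\big)p''+(\theta\cdot u)\,p'+O\big(x^2|p''|+|p-xp'|\big).
\end{equation}
When the holdings are bounded, all stochastic integrals below are true martingales, because $\sup_t|S_t|$ has moments of every order.

\subsection{A test function}

For small $h>0$, put
\[
\lambda=\frac\vartheta2\sqrt{\frac3h},\qquad \ell=\eps\lambda-\eta,
\]
so that $\eps\ell>0$, and define
\[
\psi(x)=1-ax+\frac{\ell+2a^2-2ag}{3}\,x^2+\frac{(g-a)\ell}{3}\,x^3+\frac{\ell^2}{30}\,x^4 .
\]

\begin{lemma}\label{lem:test}
For small $h$, there is $\rho=\sqrt{3h}+O(h)$ such that $\eps\psi$ decreases on $[0,\rho]$, $\psi'(\rho)=0$, and
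\begin{equation}\label{eq:psirho}
\ln\psi(\rho)=-\eps\lambda h+O(h^{3/2}).
\end{equation}
Moreover, for $0\le x\le\rho$, the process $f=G\psi(x)$ satisfies
\begin{equation}\label{eq:drift}
\eps(\cL f-\ell f)\le CHx^2,\qquad |\cL f-\ell f|\le CH(\Delta+x^2).
\end{equation}
\end{lemma}

\begin{proof}
On $[0,2\vartheta/\lambda]$ we have $\psi'=-a+\frac23\ell x+O(\lambda^{-1})$ and $\psi''=\frac23\ell+O(1)$. So $\eps\psi$ is strictly convex there, with its minimum at
\[
\rho=\frac{3a}{2\ell}+O(\lambda^{-2})=\sqrt{3h}+O(h).
\]
Replacing $\rho$ by $3a/(2\ell)$ changes $\psi$ by $O(\lambda^{-3})$. Hence
\[
\psi(\rho)=1-\frac{3a^2}{4\ell}+\frac{1}{\ell^2}\Big(\frac{87}{160}a^4-\frac38a^3g\Big)+O(\lambda^{-3}).
\]
Taking the logarithm replaces $\frac{87}{160}$ by $\frac{87}{160}-\frac9{32}=\frac34\cdot\frac7{20}$. Therefore
\[
\ln\psi(\rho)=-\frac{3\vartheta^2}{4}\Big(\frac1\ell-\frac\eta{\ell^2}\Big)+O(\lambda^{-3})=-\frac{3\vartheta^2}{4(\ell+\eta)}+O(\lambda^{-3}).
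\]
This is~\eqref{eq:psirho}, since $\ell+\eta=\eps\lambda$ and $3\vartheta^2/4=\lambda^2h$.

Now let $p(x)=x\psi(x)$, and expand the polynomial $\frac12(1-2gx)p''+ap'-\ell p$. Its coefficients of $1$ and $x$ vanish. Those of $x^2$, $x^3$, $x^4$, $x^5$ are $O(1)$, $O(\lambda)$, $O(\lambda^2)$, $O(\lambda^3)$ respectively. The polynomial is thus $O(x^2)$ on $[0,\rho]$.

On the same interval, $p''=O(1)$, $p'=1+O(\rho)$ and $p-xp'=O(x^2)$. Since $\gamma(u)-g=O(\sqrt\Delta)$, Equation~\eqref{eq:ito} gives
\[
\eps(\cL f-\ell f)=H\Big(-\frac\vartheta2\,\Delta\,p'+O\big(x\sqrt\Delta+x^2\big)\Big).
\]
Both inequalities in~\eqref{eq:drift} follow from Young's inequality.
\end{proof}

\subsection{A bound valid for every strategy}

Redefine $\psi$ as the constant $\psi(\rho)$ on $[\rho,\infty)$. The resulting function is $C^1$ and piecewise $C^2$, and $\eps\psi(\rho)\le\eps\psi\le\eps$.

For $x>\rho$ we have $f=\psi(\rho)G$. Since $\vartheta/\rho\sim\frac23\lambda$, for small $h$,
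\[
\eps(\cL f-\ell f)\le f\,(\vartheta/\rho-\eps\ell)\le0 .
\]
For $x\le\rho$ we have $Hx^2\le\rho G\le2\rho f$. So there is $\ell'=\ell+\eps C\sqrt h$ such that $\eps e^{-\ell't}f_t$ has nonpositive drift as long as $G\ge0$ and the holdings are unchanged. It follows that
\[
\eps\,\psi(\rho)\,\E\big[e^{-\ell'\tau_k}G_{\tau_k}\,\big|\,\cF_{\tau_{k-1}}\big]\le\eps\,e^{-\ell'\tau_{k-1}}G_{\tau_{k-1}} .
\]
To justify this, restrict first to events of $\cF_{\tau_{k-1}}$ on which $\beta_k$ and $G_{\tau_{k-1}}$ are bounded, and then use $G\ge0$ to remove the restriction. On $\{\beta_k=0\}$ the inequality is immediate from $\eps\ell'>0$ and $\eps\psi(\rho)\le\eps$.

Iterating over $k$ and using $\tau_N\le T$, we obtain
\[
\eps\,\E[G_T]\le\eps\,e^{\ell'T}\psi(\rho)^{-N}.
\]
With $h$ fixed, this shows that $M_N^->0$ and $M_N^+<\infty$ for every $N$. For large $N$, take $h=T/N$, so that $2\lambda T=\nu\sqrt{3N}$. By~\eqref{eq:psirho},
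\begin{equation}\label{eq:upper}
\eps\ln M_N^\eps\le\nu\sqrt{3N}-\eps\eta T+O(N^{-1/2}).
\end{equation}

\subsection{One nearly optimal trade}

Given a small $h$ and $t\in(0,T]$, start from $G_0=1$ with the holdings for which $v_0=\eps h^{-3/2}u_*$. Then $x_0=h^{3/2}$ and $\Delta_0=0$. Keep these holdings until
\[
\tau=t\wedge\inf\{s\ge0:\ x_s\notin(0,\rho)\}.
\]
We call this the \emph{$(h,t)$-trade}.

\begin{lemma}\label{lem:trade}
Uniformly in $t\in(0,T]$ and in small $h$,
\[
\E\big[G_\tau e^{\tau/(13h)}\big]\le2,
\qquad
\E\big[G_\tau e^{-\ell\tau}\big]=e^{\eps\lambda h}+O\big(h^{3/2}+\sqrt h\,e^{-t/(13h)}\big).
\]
\end{lemma}

\begin{proof}
Put $z=1/(4\rho^2)$. For small $h$ we have $z\ge|\ell|+1/(13h)$. Let $U=Hx(2-x/\rho)$, so that $G\le U\le\min(2G,\rho H)$ on $[0,\tau]$. By~\eqref{eq:ito}, $\cL U=-H/\rho+O(H)$, and hence $\cL U+zU\le-H/(2\rho)$. This gives
\begin{equation}\label{eq:lyap}
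\E[e^{z\tau}G_\tau]+\frac1{2\rho}\,\E\int_0^\tau e^{zs}H_s\,ds\le2,
\end{equation}
which proves the first claim.

Next we control the direction of the position. The drift of $\Delta$ is bounded. The diffusion coefficients of $\Delta$ and $U$ are $O(\sqrt\Delta)$ and $O(H)$. Thus
\[
\cL(U\Delta)+zU\Delta\le-\frac{H\Delta}{2\rho}+C\rho H+CH\sqrt\Delta\le-\frac{H\Delta}{4\rho}+C'\rho H .
\]
Since $\Delta_0=0$, this and~\eqref{eq:lyap} yield $\E\int_0^\tau e^{zs}H_s(\Delta_s+x_s^2)\,ds=O(\rho^3)$. By the second inequality in~\eqref{eq:drift},
\[
\E\big[e^{-\ell\tau}G_\tau\psi(x_\tau)\big]=\psi(x_0)+O(\rho^3)=1+O(h^{3/2}).
\]
On $\{\tau<t\}$, either $G_\tau=0$ or $x_\tau=\rho$. On $\{\tau=t\}$ we have $\psi(x_\tau)-\psi(\rho)=O(\sqrt h)$, and~\eqref{eq:lyap} gives
\[
\E\big[e^{-\ell\tau}G_\tau\1_{\{\tau=t\}}\big]\le2e^{-t/(13h)}.
\]
We may therefore replace $\psi(x_\tau)$ by $\psi(\rho)$ within the stated error, and~\eqref{eq:psirho} concludes the proof.
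\end{proof}

\subsection{Concatenation of the trades}

For real $m>0$, define
\[
F(m,t)=\exp\big(\eps\vartheta\sqrt{3mt}-\eta t\big).
\]
Say that $\mathcal P(j,m)$ holds if, for every $t\in[0,T]$, there is a strategy with at most $j$ trades on $[0,t]$, depending measurably on $t$, such that
\[
G_0=1,\qquad G\ge0,\qquad \eps\,\E[G_t]\ge\eps F(m,t).
\]
The case $t=0$ is trivial. Below, $\bar m$ is a large constant. For $m\ge\bar m$ and $t\in(0,T]$ we use the $(h,t)$-trade with $h=t/m$. Since $h\le T/m$, Lemma~\ref{lem:trade} applies and gives
\begin{equation}\label{eq:step0}
\E[G_\tau e^{-\ell\tau}]=\exp\big(\eps\lambda h+O(\sqrt h/m)\big),\qquad \lambda h=\frac\vartheta2\sqrt{3h}.
\end{equation}

\emph{Initialization.} Take $m=\bar m$. Since $\eps\ell>0$, Equation~\eqref{eq:step0} implies $\eps\ln\E[G_\tau]\ge c\sqrt t$ for some $c>0$ and all $t\in(0,T]$. Perform $j$ such trades in a row, each with time limit $t/j$ and scaled by the current value of $G$. By the strong Markov property, $\eps\ln\E[G_t]\ge c\sqrt{jt}$. For a large enough $j=j_0$, this exceeds $\vartheta\sqrt{3\bar mt}+|\eta|t$ on $(0,T]$. So $\mathcal P(j_0,\bar m)$ holds.

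\emph{Induction.} Let $m\ge\bar m$. We have $\vartheta\sqrt{3mt}=2\lambda t$ and
\[
\vartheta\sqrt{3(m-1)(t-\tau)}=2\lambda\sqrt{(t-h)(t-\tau)}=\lambda(t-h)+\lambda(t-\tau)-Y,
\]
where $Y=\lambda\big(\sqrt{t-h}-\sqrt{t-\tau}\big)^2$. Therefore
\[
\frac{F(m-1,t-\tau)}{F(m,t)}=e^{-\eps\lambda h}\,e^{-\ell\tau}\,e^{-\eps Y}.
\]
The remainder satisfies
\[
0\le Y\le\lambda|\tau-h|,\qquad Y\le\frac{\lambda(\tau-h)^2}{t-h}\le\frac{C\sqrt h}{m}\Big(1+\frac\tau h\Big)^2 .
\]
Using $|e^{-\eps Y}-1|\le Ye^Y$ and the first part of Lemma~\ref{lem:trade}, we get
\[
\E\big[G_\tau e^{-\ell\tau}|e^{-\eps Y}-1|\big]\le\frac{C\sqrt h}{m}\,\E\Big[G_\tau\Big(1+\frac\tau h\Big)^2e^{C\sqrt h(1+\tau/h)}\Big]=O\Big(\frac{\sqrt h}{m}\Big).
\]
Together with~\eqref{eq:step0} and $\sqrt h/m=\sqrt t\,m^{-3/2}$, this gives
\[
\E\big[G_\tau F(m-1,t-\tau)\big]=F(m,t)\exp\big(O(\sqrt t\,m^{-3/2})\big).
\]
Now $\sqrt m-\sqrt{m-C_1/m}\ge\frac12C_1m^{-3/2}$. For a suitable constant $C_1$, and $\bar m\ge2C_1$, we thus have
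\[
\eps\,\E\big[G_\tau F(m-1,t-\tau)\big]\ge\eps F(m-C_1/m,\,t).
\]
Follow this trade by the strategy given by $\mathcal P(j,m-1)$ for the remaining time $t-\tau$, scaled by $G_\tau$. The strong Markov property shows that
\[
\mathcal P(j,m-1)\ \Longrightarrow\ \mathcal P(j+1,\,m-C_1/m).
\]

\emph{Conclusion.} Set $m_{j_0}=\bar m$ and $m_{j+1}=m_j+1-C_1/(m_j+1)$. Then $\mathcal P(j,m_j)$ holds for all $j\ge j_0$. Each increment of $(m_j)$ is at least $\frac12$, so the corrections sum to $O(\ln N)$ and $m_N=N-O(\ln N)$. Taking $t=T$,
\[
\eps\ln M_N^\eps\ge\nu\sqrt{3m_N}-\eps\eta T=\nu\sqrt{3N}-\eps\eta T-O\Big(\frac{\ln N}{\sqrt N}\Big).
\]
With~\eqref{eq:upper}, this proves~\eqref{eq:M}. \qed

\section{Proof of Theorem~\ref{th:fix}}\label{app:fix}

This appendix analyzes the recursion~\eqref{eq:rec} using the one-period expansion of Lemma~\ref{lem:delta}, whose notation we adopt. Let $h=T/N$, so that $c_2^2=\ln\frac{2N}{\pi\nu^2}$. Put $\omega=\vartheta\sqrt h/c_2^3$. Then $\omega\to0$ and $N\omega\to\infty$, and in particular $h=o(\omega)$.

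\emph{Dependence on $k$.} From $k\varphi(c_k)=\vartheta\sqrt h$ we get $dc_k/dk=1/(kc_k)$. Hence, uniformly for $k$ in compact sets,
\[
\frac{d}{dk}\big(k\Phi(-c_k)\big)=\Phi(-c_k)-\frac{\varphi(c_k)}{c_k}\sim-\frac{\varphi(c_k)}{c_k^3}\sim-\frac\omega k .
\]
By Lemma~\ref{lem:delta}, the concave functions $k\mapsto(\delta_h(2)-\delta_h(k))/\omega$ converge pointwise to $\ln(k/2)$. The limit is $C^1$, so their one-sided derivatives converge uniformly on compact subsets of $(1,\infty)$.

Let $l(w)=\ln\frac{1+e^w}{2}$. Since $\delta_h(2)\to0$, we obtain, uniformly for bounded $w$,
\begin{equation}\label{eq:lin}
\ln\big(1-\delta_h(1+e^w)\big)=\ln\big(1-\delta_h(2)\big)+\omega\big(l(w)+o(1)|w|\big).
\end{equation}

\emph{The ratio of the weights.} Let $s=s(N)\to\infty$, and set $y_j=\ln(A_j^+/A_j^-)$. Then $y_0\to\ln q$. Since $l(w)-l(-w)=w$, Equations~\eqref{eq:rec} and~\eqref{eq:lin} give
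\[
y_{j+1}-y_j=-\omega\,y_j\,(1+o(1)),
\]
uniformly as long as $|y_j|\le|\ln q|+1$. By induction, $y_j$ keeps its sign and $|y_j|$ is nonincreasing, so this holds for all $j$. It follows that $y_N\to0$ and $\omega\sum_j|y_j|=O(1)$.

\emph{The weight $A_N^+$.} The function $l(-w)/w$ extends continuously to $w=0$. Summing~\eqref{eq:lin} at $w=-y_j$ produces a Riemann sum with mesh $O(\omega)$:
\begin{align*}
\ln\frac{A_N^+}{A_0^+}-N\ln\big(1-\delta_h(2)\big)
&=\sum_{j<N}\frac{l(-y_j)}{y_j}\,(y_j-y_{j+1})+o(1)\\
&=\int_0^{\ln q}\frac{l(-w)}{w}\,dw+o(1)=-\ln(qC_\kappa)+o(1).
\end{align*}
Moreover $N\delta_h(2)^2=O(c_2^{-2})\to0$. So Lemma~\ref{lem:delta} gives
\[
N\ln\big(1-\delta_h(2)\big)=-2N\Phi(-c_2)+\frac\chi2+o(1).
\]
Let $\bar s_N$ be the equivalent claimed in the theorem, which tends to infinity. Since $A_0^+\sim qs$, we have shown that $\Lambda_N^{\fix}(s)=A_N^+\sim s/\bar s_N$.

Take $s=t\bar s_N$ for a fixed $t>0$. By Proposition~\ref{prop:reduction}, for large $N$ we have $s_N^{\fix}\le t\bar s_N$ if $t>1$, and $s_N^{\fix}>t\bar s_N$ if $t<1$. Hence $s_N^{\fix}\sim\bar s_N$. Finally, $2N\Phi(-c_2)\sim\nu\sqrt N/c_2\sim\nu\sqrt{N/\ln N}$. \qed

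\section{Auxiliary Lemma}

We establish here the expansion of the one-period quantity~\eqref{eq:delta}.

\begin{lemma}\label{lem:delta}
Fix $k\ge1$. For small $h$, let $c_k>0$ solve $k\varphi(c_k)=\vartheta\sqrt h$. As $h\to0$,
\[
\delta_h(k)=k\Phi(-c_k)-\frac12\gamma_*\vartheta h+o(h).
\]
In particular, $\delta_h(k)\sim\vartheta\sqrt{h/\ln(1/h)}$.
\end{lemma}

\begin{proof}
Write a nonzero $\pi$ as $\sigma^{-\top}u/(c\sqrt h)$, with $|u|=1$ and $c>0$. Let $\zeta=h^{-1/2}(\sigma^{-\top}u)\cdot R$. The expectation in~\eqref{eq:delta} equals
\[
J(c,u)=\frac1c\Big(\E[\zeta]-k\,\E[(\zeta-c)^+]\Big).
\]

\emph{A uniform expansion.} Let $\xi=W_h/\sqrt h$. Taylor's formula gives
\[
\zeta=u\cdot\xi+\sqrt h\,Q+O\big(he^{C|\xi|}\big),\qquad
Q=\theta\cdot u+\frac12\sum_i(\sigma^{-\top}u)_i\big((\sigma_i\cdot\xi)^2-|\sigma_i|^2\big).
\]
In particular $\E[\zeta]=\sqrt h\,\theta\cdot u+O(h)$. For real numbers $x$ and $y$,
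\[
0\le(x+y)^+-x^+-y\1_{\{x>0\}}\le|y|\,\1_{\{|x|\le|y|\}} .
\]
We apply this with $x=u\cdot\xi-c$ and $y=\zeta-u\cdot\xi$. On $\{j\le|\xi|<j+1\}$ we have $|y|\le d_j:=C\sqrt h\,e^{Cj}$. Also, uniformly in $c$ and $u$,
\[
\PP\big(|x|\le d_j,\ |\xi|\ge j\big)\le e^{-j^2/4}\,\E\big[e^{|\xi|^2/4}\1_{\{|x|\le d_j\}}\big]\le Cd_je^{-j^2/4}.
\]
The remainder therefore has expectation at most $C\sum_jd_j^2e^{-j^2/4}=O(h)$. Since
\[
\E[Q\mid u\cdot\xi]=\theta\cdot u+\frac12\gamma(u)\big((u\cdot\xi)^2-1\big),
\]
we obtain, with $\Psi(c)=\varphi(c)-c\Phi(-c)$,
\[
\E[(\zeta-c)^+]=\Psi(c)+\sqrt h\Big((\theta\cdot u)\Phi(-c)+\frac12\gamma(u)\,c\,\varphi(c)\Big)+O(h).
\]
Set $J_0(c)=(\vartheta\sqrt h-k\Psi(c))/c$. Uniformly in $c>0$ and $u$,
\begin{equation}\label{eq:J}
J(c,u)=J_0(c)-\frac{\vartheta\sqrt h}{2c}|u-u_*|^2-k\sqrt h\Big(\frac{(\theta\cdot u)\Phi(-c)}{c}+\frac12\gamma(u)\varphi(c)\Big)+O\Big(\frac hc\Big).
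\end{equation}

\emph{Lower bound.} We have $J_0'(c)=(k\varphi(c)-\vartheta\sqrt h)/c^2$. So $J_0$ increases up to $c_k$ and decreases afterwards, and $J_0(c_k)=k\Phi(-c_k)$. Since $c_k^2\sim\ln(1/h)$, Equation~\eqref{eq:J} gives
\[
J(c_k,u_*)=k\Phi(-c_k)-\frac12\gamma_*\vartheta h+o(h),
\]
which is positive for small $h$.

\emph{Upper bound.} Let $(c,u)$, depending on $h$, satisfy $J(c,u)\ge J(c_k,u_*)$. Positivity of $J(c,u)$ forces $\Psi(c)=O(\sqrt h)$, so $c\to\infty$. We also have $\varphi(c)=O(c_k^2\sqrt h)$. This is clear if $c\ge c_k$, and it follows from $\Psi(c)\sim\varphi(c)/c^2$ otherwise.

The last two terms of~\eqref{eq:J} are thus $O(hc_k^2)$, and
\[
\big(J_0(c_k)-J_0(c)\big)+\frac{\vartheta\sqrt h}{2c}|u-u_*|^2=O(hc_k^2),
\]
where both summands are nonnegative. For each fixed $t\ne0$, the formula for $J_0'$ gives
\[
J_0(c_k)-J_0(c_k+t/c_k)\sim\frac{\vartheta\sqrt h}{c_k^3}\,(t-1+e^{-t}),
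\]
which is much larger than $hc_k^2$. Since $J_0$ is unimodal, $c=c_k+o(1/c_k)$. It follows that $k\varphi(c)\sim\vartheta\sqrt h$ and $u\to u_*$. Returning to~\eqref{eq:J}, we conclude that
\[
J(c,u)\le J_0(c_k)-\frac12\gamma_*\vartheta h+o(h).\qedhere
\]
\end{proof}

\end{document}
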